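# Integrality of single-item inventory routing formulations: a proof without projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Avella, Boccia and Wolsey gave two extended formulations, unit flow and unit stock, for one customer of a vendor managed inventory routing problem. The customer has constant demand, and its storage capacity is an integer multiple V of that demand. Their main polyhedral result is that both formulations are integral under the Order-Up (OU) policy and under the Maximum Level (ML) policy. Their argument projects a network flow polyhedron by Fourier–Motzkin elimination.

We prove all four statements directly, for every V. From a vertex we read off one sequence of stock levels by a greedy rule, and we check that it satisfies with equality every constraint that is tight at the vertex. The proof needs no projection, total unimodularity or duality theorem.

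**Keywords:** lot-sizing, inventory routing, extended formulations, integral polyhedra.

**Mathematics Subject Classification:** 90C11, 90C57

## 1 Introduction

In vendor managed inventory routing a supplier decides when to visit each customer and how much to deliver. Once the vehicle is left out, each customer gives rise to a lot-sizing problem with bounded stock. Under the OU policy a visit fills the customer's storage. Under the ML policy it may bring any quantity that fits.

Avella, Boccia and Wolsey [2] model this problem in two ways when the demand is constant and the capacity is a multiple of it. The *unit flow formulation* has a variable for each transition between stock levels. The smaller *unit stock formulation* has a variable for each level. Theorem 1 (OU) and Theorem 3 (ML) of [2] state that the four linear relaxations are integral. The substantial case is the ML unit stock polyhedron, which has exponentially many inequalities in V. We give an elementary proof that covers all four.

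### 1.1 Literature review

The proof in [2] starts from the integrality of network flows and eliminates the flow variables. For OU the elimination is a substitution. For ML one must compute the projection for two consecutive periods, show that two families of inequalities describe it, and join the flows of the different periods. The validity of the two families is verified in [2]. Their sufficiency, which is the harder direction, is attributed to Fourier–Motzkin elimination or minimum cuts, and the calculation is not displayed. All references to [2] are to the discussion paper. We know of no other proof in the literature.

Two lines of work are close. Vande Vate [8] described the convex hull of the node sets of paths in an acyclic digraph by projecting a flow formulation, and Kaibel and Loos [3] treated the same polytope with Hoffman's circulation theorem. That polytope has node variables only, whereas an ML visit variable is tied to a set of arcs.

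In probabilistic terms, the two ML families express stochastic dominance and a bound on total variation distance. Recovering a flow then amounts to constructing a coupling that is both monotone and maximal. See Lindvall [4] for these notions, and Rogers [6] and Arnold et al. [1, Section 3] for ordered couplings with the largest mass on the diagonal. Our rule follows the idea behind such couplings, which is to leave mass in place when possible and otherwise move it upwards. However, we need only one sequence of levels, so no coupling is constructed.

Identifying a vertex by its tight constraints is a standard technique [5, 7], and so is following arcs of positive flow. Our contribution is the rule that makes this technique work on the stock variables alone.

### 1.2 Outline of the paper

Section 2 defines the problem and states the one polyhedral fact that we use. Section 3 treats the OU policy, where the argument takes its simplest form. Section 4 treats the ML policy, and Section 5 compares the proof with the earlier one.

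## 2 Problem definition and notation

Let $T=\{1,\dots,T_{max}\}$ with $T_{max}\ge2$, and let $V$ be a positive integer. We take the demand of one period as the unit, so the closing stock $s_t$ ranges over the levels $L=\{0,\dots,V-1\}$. The binary variable $z_t$ indicates a visit. Without a visit, $s_t=s_{t-1}-1$. With a visit, $s_t=V-1$ under OU, and $s_t\ge s_{t-1}-1$ under ML.

The variable $w_{ut}$ indicates that $s_t=u$. Both unit stock formulations contain the constraints

$$\sum_{u\in L}w_{ut}=1,\qquad w_{ut}\ge0\quad(u\in L),\qquad t\in T. \tag{1}$$

When $w$ satisfies (1) and a period $t\ge2$ is fixed, we set $w_{-1,t}=w_{V,t-1}=0$ and write

$$g_v=w_{vt}-w_{v+1,t-1},\qquad v=-1,\dots,V-1.$$

These numbers sum to zero. We write $\hat g_v$ for the same expression at a point $\hat w$.

None of the polyhedra below contains a line, so integrality means that every vertex is an integer point. Given a vertex $p$, we say that a point $\hat p$ *keeps* a constraint if the constraint is slack at $p$ or holds with equality at $\hat p$. A vertex is the unique solution of its tight constraints taken as equations. This gives the following.

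**Observation 1** *If $\hat p$ keeps every constraint, then $\hat p=p$.*

Thus it suffices to find an integer point that keeps every constraint. Its feasibility need not be checked.

For the unit stock formulations we shall choose levels $\sigma_1,\dots,\sigma_{T_{max}}$ with $w_{\sigma_t,t}>0$ for all $t$. We then put $\hat w_{ut}=1$ if $u=\sigma_t$, and $\hat w_{ut}=0$ otherwise. Any such $\hat w$ keeps (1).

## 3 The single-item formulations under OU

### The Unit Stock Formulation

This is the system (20)–(24) of [2]. It consists of (1) and

$$w_{vt}\le w_{v+1,t-1},\qquad 0\le v\le V-2,\ t\ge2, \tag{2}$$

$$s_t=\sum_{u\in L}u\,w_{ut},\qquad z_t=w_{V-1,t},\qquad t\in T. \tag{3}$$

### The Unit Flow Formulation

The arcs are the pairs $(u,v)\in L\times L$ with $v=u-1$ or $v=V-1$. For each arc, $q_t^{uv}$ indicates that the stock passes from $u$ to $v$ in period $t$. With $T'=T$, the constraints are

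$$\sum_u q_t^{uv}=w_{vt},\qquad v\in L,\ t\in T', \tag{4}$$

$$\sum_v q_t^{uv}=w_{u,t-1},\qquad u\in L,\ t\ge2, \tag{5}$$

$$\sum_{u,v}q_t^{uv}=1,\qquad q_t\ge0,\qquad t\in T'. \tag{6}$$

This is the system (26)–(31) of [2]. We have added equation (5) for $u=0$, which follows from the other equations.

**Theorem 1** (Theorem 1 of [2]) *Every vertex of the OU unit stock polyhedron (1)–(3), and every vertex of the OU unit flow polyhedron (4)–(6), is integer.*

**Proof.** *Unit stock.* Let $(w,s,z)$ be a vertex, and choose $\sigma_1$ with $w_{\sigma_1,1}>0$. Suppose that $\sigma_{t-1}$ has been chosen, and put $i=\sigma_{t-1}-1$.

Case 1: $w_{it}>0$. Take $\sigma_t=i$. Then $\hat g=0$.

Case 2: $w_{it}=0$. Then $g_i<0$, so $g_j>0$ for some $j$. Take $\sigma_t=j$, which is allowed because $w_{jt}\ge g_j>0$. (By (2), this level is $V-1$.) Then $\hat g$ is nonzero only at $i$ and $j$.

In both cases $g_v=0$ implies $\hat g_v=0$. Since (2) reads $g_v\le0$, it is kept. Define $\hat s$ and $\hat z$ by (3), and apply Observation 1.

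*Unit flow.* Let $(q,w)$ be a vertex, and choose an arc of positive flow in the first period of $T'$. By (4) and (5), an arc of positive flow in a period $t<T_{max}$ can be continued by an arc of positive flow in period $t+1$. We obtain a path with one arc in each period of $T'$. Its arc and node incidence vectors $(\hat q,\hat w)$ satisfy all the equations, and $\hat q$ vanishes wherever $q$ does. Observation 1 applies. ∎

## 4 The single-item formulations under ML

### The Unit Flow Formulation

The arcs are now the pairs $(u,v)\in L\times L$ with $v\ge u-1$, and $T'=T\setminus\{1\}$. The formulation consists of (4)–(6) and

$$z_t\ge\sum_{u\le v}q_t^{uv}\quad(t\ge2),\qquad z_t\le1\quad(t\in T). \tag{7}$$

This is the system (39)–(44) of [2], where our $q_t$ is called $q_{t-1}$. That indexing leaves a last block of flow variables that ranges over a unit simplex and occurs in no other constraint. We omit it, as it has no effect on integrality. The proof below holds with or without the bound $z_1\ge0$.

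### The Unit Stock Formulation

A *cover* is a pair of sets $S_1\subseteq\{1,\dots,V-1\}$ and $S_2\subseteq\{0,\dots,V-2\}$ that selects one end of each arc $(v+1,v)$. In other words, for each $0\le v\le V-2$, exactly one of $v+1\in S_1$ and $v\in S_2$ holds. The formulation consists of (1) and

$$0\le z_t\le1,\qquad t\in T, \tag{8}$$

$$\sum_{u\le k}w_{u,t-1}+\sum_{v\ge k}w_{vt}\ge1,\qquad 1\le k\le V-2,\ t\ge2, \tag{9}$$

$$z_t+\sum_{u\in S_1}w_{u,t-1}+\sum_{v\in S_2}w_{vt}\ge1,\qquad (S_1,S_2)\text{ a cover},\ t\ge2. \tag{10}$$

This is the system (49)–(52) of [2], with its family (47) written out as (9). In (47) the sums run over the complements of $S_1$ and $S_2$, for the covers with both parts nonempty and no arc from $S_1$ to $S_2$. The last condition means that $v<u-1$ for all $u\in S_1$ and $v\in S_2$. These covers are therefore $S_1=\{k+1,\dots,V-1\}$, $S_2=\{0,\dots,k-1\}$ with $1\le k\le V-2$.

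**Theorem 2** (Theorem 3 of [2]) *Every vertex of the ML unit stock polyhedron (1), (8)–(10), and every vertex of the ML unit flow polyhedron (4)–(7), is integer.*

**Proof.** *Unit stock.* Let $(w,z)$ be a vertex. Choose $\sigma_1$ with $w_{\sigma_1,1}>0$, and put $\hat z_1=\lfloor z_1\rfloor$, which keeps (8) for $t=1$. Suppose that $\sigma_{t-1}$ has been chosen, and put $i=\sigma_{t-1}-1$, so that $w_{i+1,t-1}>0$. We choose $\sigma_t$ and $\hat z_t$ so as to keep (8)–(10) in period $t$.

For $-1\le k\le V-1$ let

$$G_k=\sum_{v\ge k}g_v=\sum_{u\le k}w_{u,t-1}+\sum_{v\ge k}w_{vt}-1 .$$

For $1\le k\le V-2$ this is the slack of (9). For the other values of $k$, one of the last two sums equals 1. Hence $G_k\ge0$ for all $k$.

**Case 1:** $w_{it}>0$. *Take $\sigma_t=i$ and $\hat z_t=\lfloor z_t\rfloor$.*

Rounding down keeps (8), and $\hat g=0$ makes every inequality (9) tight at $\hat w$. A cover contains exactly one end of the arc $(i+1,i)$, and $w$ is positive at both ends. So the left side of (10) exceeds $z_t$ at $(w,z)$, and it equals $\hat z_t+1$ at $(\hat w,\hat z)$. If it equals 1 at $(w,z)$, then $z_t<1$ and $\hat z_t=0$. Thus (10) is kept.

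**Case 2:** $w_{it}=0$. Then $g_i<0\le G_i$, so there is a least $j>i$ with $g_j>0$, and $w_{jt}\ge g_j>0$. *Take $\sigma_t=j$ and $\hat z_t=1$.*

- *Constraints (8).* Apply (10) to the cover with $S_1=\{1,\dots,V-1\}\setminus\{i+1\}$. Here $S_2\subseteq\{i\}$ and $w_{it}=0$, so $z_t\ge w_{i+1,t-1}>0$. Only the upper bound can be tight, and $\hat z_t=1$ keeps it.

- *Constraints (9).* The slack at $\hat w$ is zero unless $i<k\le j$. For these $k$ the constraint is slack at $w$, because $g_i<0$ and the choice of $j$ give
$$G_k=G_i-(g_i+\dots+g_{k-1})>0.$$

- *Constraints (10).* If $i+1\in S_1$, selecting the other end of the arc $(i+1,i)$ lowers the left side by $-g_i>0$. If $j\in S_2$, selecting the other end of $(j+1,j)$ lowers it by $g_j>0$. Either exchange yields another cover, so neither is possible when (10) is tight. A tight cover therefore has $\sigma_{t-1}\notin S_1$ and $\sigma_t\notin S_2$, and its left side at $(\hat w,\hat z)$ is $\hat z_t=1$.

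After the last period, the integer point $(\hat w,\hat z)$ keeps every constraint. By Observation 1 it equals $(w,z)$.

*Unit flow.* Let $(q,w,z)$ be a vertex. Choose a path of positive flow as in Theorem 1, so that $(\hat q,\hat w)$ keeps (4)–(6). Put $\hat z_1=\lfloor z_1\rfloor$, and let $t\ge2$. If $z_t<1$, put $\hat z_t=\sum_{u\le v}\hat q_t^{uv}$, which keeps (7). If $z_t=1$, put $\hat z_t=1$. Should the lower bound in (7) also be tight, all the flow of period $t$ lies on arcs with $u\le v$. The chosen arc is then one of them, so this bound is kept too. Observation 1 applies. ∎

The projection statement on which the proof in [2] rests is now a consequence.

**Corollary 1** *The ML unit stock polyhedron is the projection onto $(w,z)$ of the ML unit flow polyhedron with the bound $z_1\ge0$ added.*

**Proof.** Both polyhedra are bounded and integral, so it suffices to compare integer points. Let $w$ be the incidence vector of levels $\sigma_t$, and let $z$ be binary. Then (9) holds exactly when $\sigma_t\ge\sigma_{t-1}-1$. If $\sigma_t=\sigma_{t-1}-1$, then (10) holds for either value of $z_t$. Otherwise some cover has $\sigma_{t-1}\notin S_1$ and $\sigma_t\notin S_2$, and (10) amounts to $z_t=1$. These are precisely the conditions under which the levels form a path whose incidence vector satisfies (7). ∎

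**Observation 2** *We have used the general definition of a cover in [2]. The list printed there for $V=3$ (Section 4.1) omits the inequality (10) for the cover $(\{2\},\{0\})$. That inequality is needed, since the printed list allows $s_{t-1}=s_t=1$ with $z_t=0$.*

## 5 Final Remarks

For the two flow polyhedra and the OU unit stock polyhedron the earlier argument was already short, and the present one only removes the appeal to the integrality of network flows. The main saving is in the ML unit stock polyhedron. A proof by projection must show that every fractional $(w,z)$ is carried by a complete flow, with prescribed totals at all nodes and at most $z_t$ units on the delivery arcs of period $t$. Here one level is chosen in each period, and it is checked by a partial sum and an exchange within a cover.

The proof also shows the purpose of each family. When the stock cannot simply fall by one unit, the inequalities (9) provide a level to move to, and the inequalities (10) ensure that the visit variable is positive.

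As in [2], the theorems concern the extended formulations for one customer with constant demand. They do not give an explicit description of the ML polytope in the original $(s,z)$ variables for general $V$.
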